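\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\poly}{poly}

\title{\bf Solving Unit Commitment with Aggregated Electric Vehicle
Flexibilities: an Elementary Proof of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

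\begin{document}
\maketitle

\begin{abstract}
The convex Unit Commitment (UC) problem asks for the cheapest production
schedule that meets a demand, part of which comes from $N$ flexible Electric
Vehicles (EVs). Arvis, Beaude, Gast, Gaubert and Gaujal showed that it can be
solved exactly with $O(d^3\log(dBN))$ separation queries, where $d$ is the
dimension of the aggregated problem and $B$ bounds the constraint data, and
with a number of arithmetic operations growing as $N\log N$. Neither bound
depends on the costs. We give a short, self-contained proof of both bounds.
Optimization is done by an ellipsoid method which queries a point slightly
downhill from its center. Every query then ends the search, shrinks the
ellipsoid, or reveals a constraint that is tight at the optimum, and a single
determinant measures the progress. Separation is done by one maximum flow in
a network whose paths are all short. The proof uses no volumetric
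cutting-plane method, dual certificate, lattice reduction or submodular
minimization.
\end{abstract}

\section{INTRODUCTION}

\subsection{Context}

An operator who controls the charging of a fleet of EVs can move consumption
to the hours when electricity is cheap. The rest of the power system sees only
the total power drawn by the fleet. This vector ranges over a Minkowski sum of
$N$ polytopes, which lies in a space independent of $N$ but may have
exponentially many facets in the length of the horizon.

Arvis et al.~\cite[Sec.~IV-A]{arvis} (see also the extended
version~\cite{arvis-long}) proved that the convex UC problem can nevertheless
be solved exactly in a time nearly linear in $N$. Their query bound comes from
the theorem of Dadush, V\'egh and Zambelli~\cite{dvz} on exact linear
programming in the oracle model. That theorem embeds the problem in a cone,
runs the cutting-plane method of Jiang, Lee, Song and Wong~\cite{jlsw},
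extracts approximate Farkas certificates from it, and uses them to recurse.
Their oracle comes from the generalized polymatroid structure of EV
flexibilities~\cite{mukhi}, the sum theorem for generalized
polymatroids~\cite{frank}, and Orlin's algorithm for submodular function
minimization~\cite{orlin}.

\subsection{Contribution}

We prove the complexity theorem of~\cite{arvis} and its corollary
(Theorem~\ref{th-main} and Corollary~\ref{coro-main}) without any of these
results. We keep the same hypotheses and the same model of computation, and
the bounds remain independent of the costs. The feasible set may be
lower-dimensional, unbounded or empty.

The core is Proposition~\ref{prop-ellipsoid}, whose proof takes about a page.
Consider an ellipsoid containing an optimal vertex. If its center violates a
constraint, either the ellipsoid is wide across this constraint and can be
cut, or it is thin and the constraint must be tight at the vertex. The
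troublesome case is a feasible center in an ellipsoid that is thin in the
direction of the cost, since an arbitrary cost vector points to no constraint.
We remove this case by moving the query point a small fixed distance downhill.
If the new point is feasible, the optimum lies at least as far downhill, so
the ellipsoid is wide in the direction of the cost.

Beyond basic facts on polyhedra and linear algebra, the proof uses only
textbook network flows, recalled in Section~\ref{sec-flows}. The ellipsoid
update is analyzed from scratch.

\subsection{Related work}

Exact optimization from a separation oracle goes back to Gr\"otschel, Lov\'asz
and Schrijver~\cite{gls}, whose book also presents the shallow cuts of Yudin
and Nemirovski. Frank and Tardos~\cite{ft} removed the dependence on the cost
vector. Both works use simultaneous Diophantine approximation.

The closest result to our Theorem~\ref{th-lp} is that of~\cite{dvz}, which
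avoids Diophantine approximation by turning oracle inequalities into
equations, in the spirit of Tardos~\cite{tardos}. It makes $O(d)$ calls to an
approximate solver; with the ellipsoid method as that solver, its query bound
is larger by a factor $d$. The theorem of~\cite{dvz} gives more than is needed
here, and more than we prove: it handles real data, depends on a condition
number, and returns dual solutions.

Several of our ingredients are borrowed. Jiang~\cite{jiang} carries one
potential through successive reductions of the dimension, and obtains fewer
queries than we do by means of lattice reduction. Burrell and Todd~\cite{bt}
represent the ellipsoid by a sum of quadratic terms. Cohen, Lobel and Paes
Leme~\cite{clp} use the fact that an ellipsoid cut only in wide directions
never becomes very thin. We have not seen the displaced query used to combine
these ideas into an exact algorithm.

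On the EV side, Beaude et al.~\cite{beaude} described aggregated flexibilities
by Hoffman inequalities in a bipartite model. Our network adds the usual chain
of storage arcs for each battery. The observation that flow algorithms are
fast when all paths are short was made for unbalanced bipartite networks by
Gusfield, Martel and Fern\'andez-Baca~\cite{gmf}.

\subsection{Organisation of the paper}

Section~\ref{sec-uc} recalls the model. Section~\ref{sec-flows} builds the
separation oracle. Section~\ref{sec-solving} states the complexity bounds,
gives the algorithm and analyzes it. Section~\ref{sec-conclusion} concludes.

\section{THE UC PROBLEM AND EV FLEXIBILITIES}\label{sec-uc}

We use the model of~\cite{arvis}, on the horizon $\T=\{1,\dots,T\}$. We write
$p(A)=\sum_{t\in A}p_t$ for $A\subseteq\T$. The norm $\|\cdot\|$ is Euclidean
and logarithms are in base $2$.

\subsection{Modeling the Unit Commitment problem}

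Each unit $m$ of a nonempty finite set $\M$ has a production vector
$z^m\in\R^\T$, a cost vector $c^m$, and $r_m$ linear constraints
$F^mz^m\leq b^m$. Given a residual demand $D\in\R^\T$, the \emph{convex UC
problem} is
\begin{equation}\label{eq-uc}
\min_{z,p}\ \sum_{m\in\M}c^m\cdot z^m
\quad\text{s.t.}\quad
\sum_{m\in\M}z^m=D+p,\qquad F^mz^m\leq b^m\ \ (m\in\M),\qquad p\in\PP .
\end{equation}
It has $d=(|\M|+1)T$ variables. We set $r=\sum_m r_m$.

\subsection{Modeling and aggregating EV flexibilities}

The set $\PP$ is the Minkowski sum $\PP^1+\dots+\PP^N$, where $\PP^n$ consists
of the charging profiles $p^n\in\R^\T$ such that
\begin{equation}\label{eq-ev}
\underline p^n_t\leq p^n_t\leq\overline p^n_t,\qquad
\underline s^n_t\leq p^n_1+\dots+p^n_t\leq\overline s^n_t
\qquad(t\in\T).
\end{equation}
Each lower bound is at most the corresponding upper bound. The costs are
arbitrary rationals. The other data, namely the entries of $F^m$, $b^m$, $D$
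and the bounds in~\eqref{eq-ev}, are integers of absolute value at most $B$,
where $B\geq1$ is an integer.

\section{CIRCULATIONS AND SEPARATION}\label{sec-flows}

\subsection{Basics of circulations}

Consider a directed graph with bounds $l_e\leq u_e$ on its arcs. A
\emph{circulation} is a flow which respects the bounds and is conserved at
every node. Let $\inn(S)$ and $\out(S)$ be the sets of arcs entering and
leaving a set $S$ of nodes. Hoffman's theorem~\cite[Thm.~11.2]{schrijver-co}
states that a circulation exists if and only if
\begin{equation}\label{eq-hoffman}
l(\inn(S))\leq u(\out(S))\qquad\text{for all }S .
\end{equation}
One maximum flow decides this. Give arc $e$ the capacity $u_e-l_e$, and add a
source and a sink. For each node $i$, put $\sigma_i=l(\inn(i))-l(\out(i))$,
and add an arc of capacity $|\sigma_i|$ from the source to $i$ if
$\sigma_i>0$, or from $i$ to the sink if $\sigma_i<0$. If a maximum flow
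saturates the new arcs, adding $l$ to it gives a circulation. Otherwise, the
original nodes on the source side of a minimum cut
violate~\eqref{eq-hoffman}.

Suppose that a network has $\mu$ arcs, and that its simple paths, ignoring
orientations, have length at most $\ell$. Then Dinic's algorithm~\cite{dinic}
finds a maximum flow and a minimum cut in $O(\mu\ell^2)$ operations. Indeed,
each of its phases increases the residual distance from source to sink, so
there are at most $\ell$ phases. A phase consists of one breadth-first search
and $O(\mu)$ walks from the source in the layered graph. Each walk has length
at most $\ell$ and deletes an arc, either by saturating it or by reaching a
dead end.

\subsection{Application to EV flexibilities}

\begin{prop}\label{prop-flow}
The set $\PP$ is defined by a finite system of inequalities of the form
\begin{equation}\label{eq-cuts}
\pm p(A)\leq b,\qquad A\subseteq\T,\quad b\in\Z,\quad |b|\leq 2NTB .
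\end{equation}
Given $p$, one can find in $O(NT^5)$ arithmetic operations either a violated
inequality of this system, or profiles $p^n\in\PP^n$ with sum $p$.
\end{prop}

\begin{proof}
Take \emph{hub} nodes $1,\dots,T+1$, and a node $(n,t)$ for each vehicle $n$
and each $t\in\T$. Let $(n,T+1)$ denote the hub $T+1$. The arcs and their
bounds are, for $t\in\T$ and all $n$,
\[
T+1\to t:\ [p_t,p_t],\qquad
t\to(n,t):\ [\underline p^n_t,\overline p^n_t],\qquad
(n,t)\to(n,t+1):\ [\underline s^n_t,\overline s^n_t].
\]
Call $p^n_t$ the flow on $t\to(n,t)$. Conservation says that the arc leaving
$(n,t)$ carries $p^n_1+\dots+p^n_t$, and that $\sum_np^n_t=p_t$. Hence
circulations are exactly the decompositions of $p$ into profiles
$p^n\in\PP^n$.

Inequality~\eqref{eq-hoffman} reads $p(\T\cap S)\leq b_S$ if $T+1\notin S$,
and $-p(\T\setminus S)\leq b_S$ if $T+1\in S$. Here $b_S$ is a signed sum of
at most $2NT$ of the bounds in~\eqref{eq-ev}. This is the required system.

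The associated maximum flow network has $O(NT)$ arcs. Deleting the hubs, the
source and the sink leaves disjoint chains of $T$ nodes. A simple path
therefore has at most $(T+3)+(T+4)T=O(T^2)$ nodes, and Dinic's algorithm takes
$O(NT\cdot T^4)$ operations.
\end{proof}

\begin{remark}\label{rk-oracle}
The oracle of~\cite{arvis} describes a nonempty $\PP$ by the inequalities
$\pm p(A)\leq\max_{p'\in\PP}(\pm p'(A))$. These also have the
form~\eqref{eq-cuts}: the matrix of~\eqref{eq-ev} is an interval matrix, hence
totally unimodular~\cite[Ch.~19]{schrijver-lp}, so each $\PP^n$ has integer
vertices. Theorem~\ref{th-main} below thus applies to their oracle as well as
to ours.
\end{remark}

\section{SOLVING THE UC PROBLEM WITH EVs}\label{sec-solving}

\subsection{Complexity of the convex UC problem}

A \emph{polyhedral separation oracle} for a finite system of linear
inequalities takes a point, and either confirms that it is feasible or returns
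an inequality of the system that it violates. The arithmetic operations are
$+,-,\times,/$ and comparisons. The next two statements are the results
of~\cite[Sec.~IV-A]{arvis}, with the dependence on $N$ written separately in
the first.

\begin{theorem}\label{th-main}
Let $\PP$ be described by any system of the form~\eqref{eq-cuts}. Given a
polyhedral separation oracle for the constraints of~\eqref{eq-uc}, the convex
UC problem can be solved exactly, whatever the costs, with
$O(d^3\log(dB)+d^2\log N)$ queries. In particular, $O(d^3\log(dBN))$ queries
suffice.
\end{theorem}

\begin{corollary}\label{coro-main}
For $N\geq2$, the convex UC problem can be solved exactly in
$N\log N\,\poly(T,d,\log B,r)$ arithmetic operations, on rationals of size
polynomial in the size of the input.
\end{corollary}

Both follow from a statement on general linear programs, proved in
Sections~\ref{sec-algo} and~\ref{sec-arith}.

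\begin{theorem}\label{th-lp}
Let $B,U\geq1$ be given integers. Let $X\subseteq\R^d$ be defined by integer
inequalities $a\cdot\xi\leq b$ with $\|a\|_\infty\leq B$ and $|b|\leq U$,
accessed through a polyhedral separation oracle. Put
\[
L=d^3\log(2dB)+d^2\log U .
\]
For any $c\in\mathbb{Q}^d$, one can minimize $c\cdot\xi$ over $X$, or find
that the problem is infeasible, or find that it is unbounded, with $O(L)$
queries and $O(L^2)$ arithmetic operations. All numbers have size polynomial
in $L$ and in the size of $c$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th-main} and Corollary~\ref{coro-main}]
Write each balance equation as two inequalities, and apply
Theorem~\ref{th-lp} with $U=2NTB$. Since $T\leq d$ and $d\geq2$, we have
$L=O(d^3\log(dB)+d^2\log N)$. This proves Theorem~\ref{th-main}.

To answer a query, check the explicit constraints and apply
Proposition~\ref{prop-flow}. The total number of operations is
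$O(L(L+rT+NT^5))$, which has the required form because $\log N\leq N$. The
flows have polynomial size, as they are bounded by the capacities and share
the common denominator of the query point.
\end{proof}

\subsection{The ellipsoid algorithm with displaced queries}\label{sec-algo}

In this subsection, we assume that the linear program has an optimal solution.
Put $\Delta=(dB)^d$ and $R=d\Delta U$.

\begin{lemma}\label{lem-cramer}
There is an optimal solution $x^*$ with $\|x^*\|\leq R$, at which every slack
$b-a\cdot x^*$ is either zero or at least $1/\Delta$.
\end{lemma}

\begin{proof}
Some minimal face of $X$ is optimal. It is the affine space obtained by
turning at most $d$ linearly independent inequalities into
equations~\cite[Thm.~8.4]{schrijver-lp}. Solve these equations with the
coordinates outside a column basis set to zero. By Cramer's rule, the solution
is an integer vector with entries at most $\Delta U$ in absolute value,
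divided by an integer between $1$ and $\Delta$. Both claims follow.
\end{proof}

We fix such a point $x^*$. The algorithm maintains an affine subspace $H$,
with direction space $V$, and a quadratic polynomial $q$ on $\R^d$ whose
quadratic part $\xi^\top Q\xi$ is positive definite. If $x$ minimizes $q$ on
$H$, then $q(x+u)=q(x)+u^\top Qu$ for $u\in V$. The current ellipsoid is
$\{\xi\in H\mid q(\xi)\leq q(x)+1\}$, and its half-width along a vector $a$ is
\[
w(a)=\max\{a\cdot u\mid u\in V,\ u^\top Qu\leq1\}.
\]
The constants are
\[
\kappa=50d,\qquad \lambda=1+\frac{21}{\kappa^2},\qquad
\varepsilon=\frac1{2\Delta},\qquad \delta=\frac{\varepsilon}{2\kappa dB}.
\]

\begin{algo}\label{algo}
Start from $H=\R^d$ and $q(\xi)=\|\xi\|^2/R^2$, and repeat the following.
\begin{enumerate}
\item Let $x$ minimize $q$ on $H$. Let $v$ be the orthogonal projection of $c$
on $V$, rescaled by a positive factor to $\|v\|_\infty=\delta$ if it is
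nonzero. Query the point $y=x-v$.
\item If $y\in X$ and $v=0$, return $y$. If $y\in X$ and $v\neq0$, put $a=v$.
If $y\notin X$, let $a\cdot\xi\leq b$ be the inequality returned.
\item \emph{Fix.} If $y\notin X$ and $w(a)\leq\varepsilon$, replace $H$ by
$\{\xi\in H\mid a\cdot\xi=b\}$.

\emph{Cut.} Otherwise, take $g=2^ja$ with $j\in\Z$ and $1\leq w(g)<2$, put
$\beta=\lfloor g\cdot x\rfloor-1$, and replace $q$ by $\tilde q/\lambda$,
where
\[
\tilde q(\xi)=q(\xi)+(g\cdot\xi-\beta)^2/\kappa .
\]
\end{enumerate}
\end{algo}

\begin{prop}\label{prop-ellipsoid}
Algorithm~\ref{algo} returns an optimal solution after $O(L)$ iterations.
\end{prop}

\begin{proof}
Put $K=\kappa/\delta^2$. We show that the following conditions, which hold at
the start, are preserved:
\begin{equation}\label{eq-inv}
x^*\in H,\qquad q(x^*)\leq\min_Hq+1,\qquad 0\prec Q\preceq KI .
\end{equation}
They imply $|a\cdot(x^*-x)|\leq w(a)$ for every vector $a$. They also imply
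that a returned point is optimal: it is feasible and lies in $H$, and $v=0$
means that the cost is constant on $H$.

Let $\det_VQ$ be the determinant of the form $Q$ restricted to $V$, in an
orthonormal basis, with value $1$ if $V=\{0\}$. We measure progress by
\[
\Phi=K^{-\dim V}\det\nolimits_VQ .
\]
Initially $\Phi=(R^2K)^{-d}$, and~\eqref{eq-inv} gives $\Phi\leq1$. Note also
that every inequality $a\cdot\xi\leq b$ of the system satisfies
\begin{equation}\label{eq-shift}
|a\cdot(y-x)|=|a\cdot v|\leq dB\delta=\varepsilon/(2\kappa).
\end{equation}

\emph{A fix preserves~\eqref{eq-inv} and does not decrease $\Phi$.}
We have
\[
0\leq b-a\cdot x^*<a\cdot(y-x^*)\leq\varepsilon/(2\kappa)+w(a)
\leq2\varepsilon=1/\Delta ,
\]
so $a\cdot x^*=b$ by Lemma~\ref{lem-cramer}. The new subspace contains $x^*$
but not $y$, so its direction space $V'$ is a hyperplane of $V$. The minimum
of $q$ can only increase, hence~\eqref{eq-inv} persists. Complete an
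orthonormal basis of $V'$ into one of $V$ by a vector $u$. The ratio
$\det_VQ/\det_{V'}Q$ is a Schur complement, so it is at most
$u^\top Qu\leq K$. Thus $\Phi$ does not decrease.

\emph{A cut is made in a wide direction.} We claim that at a cut,
\begin{equation}\label{eq-wide}
w(a)\geq\delta\|a\|>0\qquad\text{and}\qquad
a\cdot(x^*-x)\leq w(a)/(2\kappa).
\end{equation}
If $y\notin X$, then $w(a)>\varepsilon\geq dB\delta\geq\delta\|a\|$, and in
particular $a\neq0$. Moreover $a\cdot x^*\leq b<a\cdot y$,
so~\eqref{eq-shift} gives the second inequality.
If $y\in X$, then $c\cdot(x^*-y)\leq0$. Since $x^*-y\in V$, this gives
$v\cdot(x^*-y)\leq0$, that is,
\[
v\cdot(x^*-x)\leq-\|v\|^2 .
\]
Hence $w(v)\geq\|v\|^2\geq\delta\|v\|$, and both inequalities hold for $a=v$.

\emph{A cut preserves~\eqref{eq-inv}.} Write $\omega=w(g)$,
$e=g\cdot x-\beta$ and $s=g\cdot(x^*-x)$. Then $\omega,e\in[1,2)$ and
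$|s|\leq\omega$. By~\eqref{eq-wide},
\[
\|g\|\leq2/\delta\qquad\text{and}\qquad s\leq1/\kappa .
\]
The first bound gives
$Q+gg^\top/\kappa\preceq(1+4/\kappa^2)KI\preceq\lambda KI$, which is the last
condition of~\eqref{eq-inv} for the new matrix. Next, choose linear
coordinates on $V$ in which $u^\top Qu=\sum_iu_i^2$ and $g\cdot u=\omega u_1$.
Then
\begin{equation}\label{eq-coord}
\tilde q(x+u)=q(x)+\sum_iu_i^2+(e+\omega u_1)^2/\kappa ,
\end{equation}
whose minimum is $q(x)+e^2/(\kappa+\omega^2)$. Since $0\leq2e+s\leq5$,
\[
\tilde q(x^*)-\min_H\tilde q
\leq1+\frac{(e+s)^2}{\kappa}-\frac{e^2}{\kappa+\omega^2}
=1+\frac{s(2e+s)}{\kappa}+\frac{e^2\omega^2}{\kappa(\kappa+\omega^2)}
\leq1+\frac{5+16}{\kappa^2}=\lambda .
\]
Dividing by $\lambda$ restores the second condition of~\eqref{eq-inv}.

\emph{A cut increases $\Phi$.} By~\eqref{eq-coord}, it multiplies $\Phi$ by
\[
\Bigl(1+\frac{\omega^2}{\kappa}\Bigr)\lambda^{-\dim V}
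\geq\Bigl(1+\frac1\kappa\Bigr)\Bigl(1-\frac{21d}{\kappa^2}\Bigr)
=\Bigl(1+\frac1\kappa\Bigr)\Bigl(1-\frac{0.42}{\kappa}\Bigr)
\geq1+\frac1{2\kappa}.
\]
So $\Phi$ at least doubles every $2\kappa$ cuts. As $\Phi\leq1$, there are at
most $2\kappa d\log(R^2K)=O(L)$ cuts. There are at most $d$ fixes, since each
lowers $\dim V$.
\end{proof}

\subsection{Arithmetic cost and degenerate instances}\label{sec-arith}

\begin{proof}[Proof of Theorem~\ref{th-lp}]
Assume first that an optimum exists. Proposition~\ref{prop-ellipsoid} bounds
the number of queries.

\emph{Operations.} If the columns of $Z$ form a basis of $V$, then
$w(a)^2=a^\top Z(Z^\top QZ)^{-1}Z^\top a$. Thus $x$, $v$ and $w(a)^2$ are
obtained by Gaussian elimination in $O(d^3)$ operations. Widths are compared
through their squares. After $k=O(L)$ cuts we have
$Q\succeq\lambda^{-k}R^{-2}I$, so the ellipsoid has radius at most $2^{O(L)}$.
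It contains $x^*$, so $\|x\|\leq2^{O(L)}$. At a cut,
$\delta\leq\|a\|\leq dB$, hence $\delta^2\leq w(a)\leq2^{O(L)}$
by~\eqref{eq-wide}. Therefore $|j|=O(L)$ and $|\beta|\leq2^{O(L)}$, and both
integers are found by doubling and bisection in $O(L)$ operations. The total
is $O(L^2)$.

\emph{Sizes.} Gaussian elimination produces only numbers of size polynomial in
that of its input~\cite[Thm.~3.3]{schrijver-lp}. The subspace $H$ is given by
at most $d$ rows of the system, and $v$ depends only on $H$ and $c$. With the
bounds on $j$ and $\beta$, this shows that every pair $(g,\beta)$ has
polynomial size, uniformly over the run. The polynomial $q$ is a sum of
$\|\xi\|^2/R^2$ and $O(L)$ terms $(g\cdot\xi-\beta)^2/\kappa$, each divided by
a power of $\lambda$ with exponent $O(L)$. So $q$ has polynomial size, and so
have $x$ and $w(a)^2$, which are recomputed from $q$, $H$ and $a$ at each
iteration.

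\emph{General instances.} Let $X_\rho=X\cap[-\rho,\rho]^d$ for
$\rho\in\{R,2R\}$. These polytopes satisfy our hypotheses with $2R$ in place
of $U$, which changes $L$ by a constant factor. By Lemma~\ref{lem-cramer} with
zero cost, $X_R$ is nonempty whenever $X$ is. Run the algorithm on both
polytopes. It returns only feasible points, so $X$ is empty exactly when a run
reaches an undefined step or exceeds the bounds just proved; we stop it at
that moment. Otherwise we obtain two minimizers. If their costs agree, the
minimizer over $X_R$ is a local, hence global, minimizer over $X$. If their
costs differ, Lemma~\ref{lem-cramer} shows that there is no optimum over $X$,
so the problem is unbounded.
\end{proof}

\begin{remark}
If only queries are counted, as in Theorem~\ref{th-main},
Algorithm~\ref{algo} can be replaced by the centerpoint method
(see~\cite{bo,hj}). The proof of Lemma~\ref{lem-cramer} places $x^*$ in an
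explicit set $Y$ of at most $\Delta(2\Delta U+1)^d$ rational points. By Rado's
theorem~\cite{rado}, there is a point $y$ such that every closed half-space
containing $y$ contains at least $|Y|/(d+1)$ points of $Y$. Such points form
an intersection of convex hulls of subsets of $Y$, so $y$ can be taken
rational. Query $y$, and let $a$ be the normal returned, or $a=c$ if $y$ is
feasible. Delete from $Y$ all $\xi$ with $a\cdot\xi\geq a\cdot y$, and repeat.
The set is exhausted after $O(d\log|Y|)=O(L)$ queries. Only a feasible $y$
with $c\cdot y\leq c\cdot x^*$ can delete $x^*$, so the cheapest feasible
query is optimal. This argument handles an exponentially large set and does
not give Corollary~\ref{coro-main}.
\end{remark}

\section{CONCLUDING REMARKS}\label{sec-conclusion}

The proof explains the two factors of $N\log N$. A query takes a time linear
in $N$ because vehicles interact only through $T+1$ hubs, which keeps
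augmenting paths short. The number of queries is logarithmic in $N$ because
the fleet affects only the right-hand sides of the aggregated problem. The
flow computed at the optimal point also gives a charging profile for each
vehicle.

We have not optimized the constants or the exponent of $T$, and
Algorithm~\ref{algo} is not proposed as a replacement for the practical
cutting-plane method of~\cite{arvis}. It would be interesting to test the flow
oracle within that method, whose reported bottleneck is separation.

\end{document}
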